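# Rapid Mixing on Level Sets from Covariance Bounds: Stratified Splitting for Gross-Substitutes Performance Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multilevel splitting estimates an integral by running Markov chains on the super-level sets of a performance function. Its complexity depends on the mixing times of these chains, which are known for few models. We give a general bound for systems of $k$ binary components. Suppose that the covariance of the components stays bounded when their law is exponentially tilted by any linear function plus any nonnegative multiple of the performance. Suppose also that state probabilities change by at most a polynomial factor per changed component. We prove that a Metropolis chain then has an inverse-polynomial spectral gap on every super-level set, however rare. The performance may be nonlinear and the components dependent. For independent components with polynomially bounded odds, we deduce that the add–delete–swap walk mixes rapidly on all super-level sets of all linear perturbations of a function if and only if the function is M♮-concave (gross substitutes). This extends the polynomial mixing of both the knapsack walk and the matroid bases-exchange walk. Under the same two assumptions, one run of stratified splitting approximates the whole upper tail of the performance, in relative error, with polynomial effort.

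## 1 Introduction

Our subject is the approximation of
$$z=\mathbb E_f[\varphi(X)]=\sum_{x\in\mathscr X}\varphi(x)f(x),$$
where $f$ is a probability mass function with support $\mathscr X\subseteq\{0,1\}^k$, and $\varphi$ is large mainly where a performance function $S$ is large. Tail probabilities and conditional values at risk lead to sums of this kind.

Splitting methods [7] reach the important region through the conditional laws $f(\cdot\mid S\ge\gamma)$, which they sample by Markov chains. Vaisman, Salomone and Kroese [27] introduced the Stratified Splitting algorithm (SSA) for general integrands, and bounded the complexity of an independent-sample version in terms of mixing times. They verified their conditions for one model, a weighted sum of independent fair components, and identified mixing bounds for other models as the outstanding question. Later finite-sample analyses of sequential Monte Carlo [20, 21] handle dependent particles, but still assume mixing.

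Two kinds of mixing result are relevant. The first treats a hard threshold on a sum of independent components. Morris and Sinclair [23] proved polynomial mixing on the solutions of a fixed number of knapsack constraints, and this is the result used in [27]. The second allows dependence but has no threshold. It includes the bases-exchange walk on a matroid [4], the tempered laws $e^{\theta S}$ of valuated matroids [4, 8], and the localization framework [9]. Cardinality and magnetization constraints have been added in several settings [2, 3, 6], and Ising models restricted to a phase are studied in [26].

Bounds for tempered laws do not pass to level sets by direct comparison. A tempered chain can travel outside the level set, and it can use interior states to which the conditional law gives negligible weight. We know of no earlier polynomial mixing bound even for the bases of a general matroid whose total weight exceeds a threshold.

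In this paper we obtain level-set mixing from two assumptions: a covariance bound for the exponential tilts of $f$, and polynomially bounded probability ratios between nearby states. The bound depends neither on the probability of the level set nor on the sizes of the values of $S$. It extends to several simultaneous thresholds under a consistency condition. If the covariance bound holds only up to a finite inverse temperature, it extends to softened thresholds, provided that the tempered laws satisfy the ratio bound as well. The main application is to M♮-concave functions, the discrete concave functions of [24]. Their super-level sets turn out to support rapidly mixing local walks, as convex bodies do in continuous space.

The proof modifies Eldan's stochastic localization [15], in its Gaussian-channel form [14]. Ordinary localization would require covariance bounds for the *conditioned* law, which are not available. We drive the process instead by the Chernoff bound for the level set, re-optimizing the tilt at each instant as in dynamic importance sampling [12]. The optimization preserves the Lipschitz bound on the drift that was exploited in [17]. Because it changes the Hessian by a matrix of low rank, it distorts the law of the process by only a polynomial factor.

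Section 2 describes the chains and the algorithm, and Section 3 states the general theorems. Section 4 treats gross-substitutes performance functions. Section 5 gives further models and examples that delimit the results, and Section 6 concludes. The longer proofs are in the appendix.

## 2 Stratified splitting algorithm

### 2.1 Level sets and transition kernels

Let $k\ge2$, and write $\rho(x,z)$ for Hamming distance. We allow a vector performance $S:\mathscr X\to\mathbb R^d$ and a threshold $\gamma\in\mathbb R^d$, compared coordinatewise. For $0<\beta\le\infty$, put $\Theta=\{\theta\in\mathbb R^d:0\le\theta_j\le\beta\text{ for all }j\}$ and
$$h(x)=\inf_{\theta\in\Theta}f(x)\,e^{\theta\cdot(S(x)-\gamma)}.\tag{1}$$
Assume that $\Omega=\{x\in\mathscr X:h(x)>0\}$ is nonempty. Set $h=0$ outside $\mathscr X$, and let $\pi$ be the probability distribution proportional to $h$.

The main case is the *hard* case $\beta=\infty$, where $\Omega=\{S\ge\gamma\}$ and $\pi=f(\cdot\mid S\ge\gamma)$. In the *soft* case $\beta<\infty$, $\pi$ is the law of $X$ given $S(X)+E/\beta\ge\gamma$, where $E$ is an independent vector of independent standard exponential variables.

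We use two lazy Metropolis kernels. Each accepts a proposed move from $x$ to $z$ with probability $\frac12\min\{1,h(z)/h(x)\}$.

1. The *mutation kernel* proposes to flip each coordinate independently with probability $1/(k+1)$.
2. The *exchange kernel* draws $(i,j)$ uniformly from $\{0,\dots,k\}^2$ and proposes $x-e_i+e_j$. Here $e_0=0$ and $e_1,\dots,e_k$ are the unit vectors, so a move adds, deletes or swaps a component.

The spectral gap of a $\pi$-reversible kernel $P$ is the largest $\lambda$ such that
$$\lambda\operatorname{Var}_\pi(g)\le\tfrac12\sum_{x,z}\pi(x)P(x,z)(g(x)-g(z))^2\quad\text{for all }g.$$
We set $\lambda=1$ if $|\Omega|=1$. For lazy kernels we use the standard bound
$$\|P^\tau(x,\cdot)-\pi\|_{\mathrm{TV}}\le e^{-\lambda\tau}/\min_{z\in\Omega}\pi(z).\tag{2}$$

### 2.2 The SSA set-up

For scalar $S$, we analyze the following form of the SSA. Its particles are dependent, and its levels are the sample medians of the run itself. Strict inequalities take care of ties.

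> **Algorithm 1 (SSA with median levels).**
>
> *Input:* a state $x_0\in\mathscr X$ and integers $n,N,\tau$.
>
> Set $\gamma_0=-\infty$ and $\mathcal Y_0=\{x_0\}$. For $t=1,\dots,n$:
>
> 1. Divide $N$ offspring as evenly as possible among the particles of $\mathcal Y_{t-1}$. From each particle, run the mutation kernel for $f_t=f(\cdot\mid S>\gamma_{t-1})$ and take its offspring at times $\tau,2\tau,\dots$. Call the resulting multiset $\mathcal X_t$.
> 2. Let $\gamma_t$ be the $\lceil N/2\rceil$-th smallest performance in $\mathcal X_t$.
> 3. Set $\mathcal Z_t=\{X\in\mathcal X_t:S(X)\le\gamma_t\}$, $\mathcal Y_t=\mathcal X_t\setminus\mathcal Z_t$ and $\widehat R_t=|\mathcal Y_t|/N$. Stop if $\mathcal Y_t$ is empty.
>
> *Output:* the estimator
> $$\widehat Z(\varphi)=\sum_t\Big(\prod_{j=1}^{t-1}\widehat R_j\Big)\frac1N\sum_{X\in\mathcal Z_t}\varphi(X).$$

A kernel step requires a membership test for $\mathscr X$, an evaluation of $S$, and an evaluation of $f$ up to a constant factor. Since the levels are adaptive, we do not claim that $\widehat Z$ is exactly unbiased.

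## 3 Complexity

For $y\in\mathbb R^k$ and $\theta\in\Theta$, define the tilted law
$$f_{y,\theta}(x)\propto f(x)\,e^{y\cdot x+\theta\cdot S(x)}.$$
Our assumptions involve two constants $\kappa\ge1$ and $L\ge1$.

**(A1)** For all $y\in\mathbb R^k$ and $\theta\in\Theta$, $\operatorname{Cov}_{f_{y,\theta}}(X)\preceq\frac\kappa4 I$.

**(A2)** For all $x,z\in\mathscr X$, $f(x)\le L^{\rho(x,z)}f(z)$. In the soft case, the same is required of $f_{0,\theta}$ for every $\theta\in\Theta$.

**(A3)** In the hard case, if a distribution $q$ on $\mathscr X$ has $\mathbb E_q[S]\ge\gamma$, then every subcube containing its support meets $\Omega$.

In the terminology of [17], (A1) says that the tempered laws are uniformly semi-log-concave. It concerns only the covariance of the components, and makes no reference to a level set.

Condition (A3) is a form of LP-consistency [10]. It holds automatically when $d=1$, since some point of the support attains at least the mean. It also holds for *monotone* systems, in which $\mathscr X$ is closed downwards and every $S_j$ is nonincreasing: take the bottom vertex of the subcube.

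Throughout, put
$$K=9kL^2,\qquad\Gamma=K^{(9d+17)\kappa}.$$

**Theorem 1 (Mixing on level sets).** *Under (A1)–(A3), every $g:\Omega\to\mathbb R$ satisfies*
$$\operatorname{Var}_\pi(g)\le\frac\Gamma2\sum_{x,z\in\Omega}\pi(x)K^{-\rho(x,z)}(g(x)-g(z))^2.\tag{3}$$
*Moreover, the mutation kernel has spectral gap at least $1/\Gamma$.*

*Proof.* See Appendix A. □

The weights in (3) decay fast enough that, for a local kernel, connectivity is all that remains to be checked.

**Corollary 1 (Local kernels).** *Assume (A1)–(A3), and let $P$ be $\pi$-reversible. Suppose that any $x,z\in\Omega$ are joined by a path in $\Omega$ that stays in the smallest subcube containing them and whose steps have transition probability at least $p$. Then $P$ has spectral gap at least $p/\Gamma$.*

*Proof.* See Appendix A. □

**Definition 1.** An estimator $\widehat Z$ is an $(\varepsilon,\delta)$-approximation of $z\ge0$ if $|\widehat Z-z|\le\varepsilon z$ with probability at least $1-\delta$. A fully polynomial randomized approximation scheme (FPRAS) produces one with effort polynomial in $k$, $1/\varepsilon$ and $\ln(1/\delta)$. We measure effort in kernel steps.

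**Theorem 2 (Complexity of the SSA).** *Let $d=1$ and $\beta=\infty$, and assume (A1) and (A2). Given $\varepsilon,\delta\in(0,1)$, run Algorithm 1 with*
$$n=\lceil3k\ln(1+L)\rceil,\qquad N=\Big\lceil\frac{18n^2K^{2\kappa}}{\varepsilon^2}\ln\frac{4n}\delta\Big\rceil,\qquad\tau=\Big\lceil K^{26\kappa}\ln\frac{2nN(1+L)^k}\delta\Big\rceil.$$
*With probability at least $1-\delta$,*
$$\big|\widehat Z(\psi\circ S)-\mathbb E_f[\psi(S(X))]\big|\le\varepsilon\,\mathbb E_f[\psi(S(X))]$$
*holds simultaneously for all nondecreasing $\psi:\mathbb R\to[0,\infty)$.*

*Proof.* See Appendix A. □

The run takes at most $nN\tau$ steps, so it is an FPRAS when $\kappa$ is bounded and $L$ is polynomial in $k$. Taking $\psi(s)=\mathbb 1\{s\ge v\}$ gives all upper tail probabilities. Taking also $\psi(s)=s\,\mathbb 1\{s\ge v\}$ gives, as ratios, all the conditional values at risk $\mathbb E_f[S\mid S\ge v]$ for $0\le v\le\max S$. The use of one run for several such values was proposed and tested numerically in [27].

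## 4 FPRAS for the gross-substitutes component model

Identify $x$ with the set of operational components, and put $S=-\infty$ outside $\mathscr X$. The function $S$ is *M♮-concave* if, whenever $x,z\in\mathscr X$ and $i\in x\setminus z$, some $j\in(z\setminus x)\cup\{0\}$ satisfies
$$S(x-e_i+e_j)+S(z+e_i-e_j)\ge S(x)+S(z).\tag{4}$$
For valuations on sets, this is equivalent to the gross-substitutes condition [18]. The following examples are standard [24, 25].

1. *Weighted components.* Take $S(x)=w\cdot x$ with arbitrary real weights, on the whole cube or on the bases or independent sets of a matroid. The whole cube gives the model of [27]. Valuated matroids are a nonlinear extension of the case of bases.
2. *Network performance.* Let the components be the edges of a graph, and let $S(x)$ be the largest weight of a forest of operational edges. Give an edge of length $\ell_e\ge0$ the weight $C-\ell_e$, with $C$ large. One level set is then the event that the surviving network has a spanning tree within a given length budget.
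3. *Service capacity.* Let the components be servers, and let $S(x)$ be the largest total value of a matching of operational servers to jobs.

We take the components to be independent, conditioned on $X\in\mathscr X$. That is,
$$f(x)\propto\prod_{i=1}^k a_i^{x_i}\quad(x\in\mathscr X),\qquad L^{-1}\le a_i\le L.\tag{5}$$

**Theorem 3 (Characterization of rapid mixing).** *Let $f$ be as in (5), and let $S:\mathscr X\to\mathbb R$. The following are equivalent.*

*(a) $S$ is M♮-concave.*

*(b) For every $c\in\mathbb R^k$, the exchange kernel is irreducible on every nonempty set $\{x\in\mathscr X:S(x)+c\cdot x\ge\gamma\}$.*

*(c) On each of these sets, the exchange kernel for the conditional law of $f$ has spectral gap at least $(9kL^2)^{-54}$.*

*When they hold, Theorem 2 applies with $\kappa=2$.*

The proof uses the following consequence of the theory of Lorentzian polynomials.

**Lemma 1.** *If $V$ is M♮-concave and $X$ has law proportional to $e^V$, then $\operatorname{Cov}(X)\preceq\frac12I$.*

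*Proof.* See Appendix A. □

*Proof of Theorem 3.* Assume (a). Adding a linear function preserves (4), so we may take $c=0$. Multiplying the finite values by $\theta\ge0$ also preserves (4). Lemma 1 therefore gives (A1) with $\kappa=2$, while (5) gives (A2). Hence $\Gamma=K^{52}$.

Let $x\ne z$ lie in $\Omega$, labelled so that $x\setminus z$ is nonempty. The left side of (4) is at least $2\gamma$, so one of the two new points lies in $\Omega$. It is one exchange away from its parent, lies in the subcube spanned by $x$ and $z$, and is closer to the other endpoint. Induction gives the paths required in Corollary 1. Each step has probability at least $1/(2(k+1)^2L^2)\ge K^{-2}$, which proves (c).

Clearly (c) implies (b). For the last implication we use the single-improvement characterization [18, 24, 25]. It states that $S$ is M♮-concave if and only if, for every $c$, each $x\in\mathscr X$ that does not maximize $S(v)+c\cdot v$ is strictly improved by one addition, deletion or swap.

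Suppose this fails at $(c,x)$. Subtract a small positive multiple of the affine function $v\mapsto\rho(v,x)$. Then $x$ becomes a strict local maximum, but is still not a global one. The level set through $x$ contains $x$ as an isolated point and contains at least one other point. This contradicts (b). □

## 5 Further models and limitations

### 5.1 Further models

*Several budgets.* Let $\mathscr X$ be the independent sets of a matroid, let $f$ satisfy (5), and impose $d$ knapsack constraints with nonnegative weights. Taking $S_j$ to be minus the $j$th total weight gives a monotone system, and Lemma 1 gives $\kappa=2$. Two feasible sets are joined by single flips through their intersection. By Corollary 1, the lazy single-flip Metropolis chain has gap at least $K^{-(18d+35)}$.

*Interacting components.* Put $\sigma=2x-\mathbf 1$ and let $f\propto\exp(\frac12\sigma^\top J\sigma+a\cdot\sigma)$, with $J$ symmetric and zero on the diagonal. The bound $\operatorname{Cov}(\sigma)\preceq\kappa(J)I$ holds for every $a$ in either of two cases.

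- The spectrum of $J$ has width $w<1$. Applying the Poincaré inequality of [16] to linear functions gives $\kappa(J)=1/(1-w)$.
- The entries of $J$ are nonnegative. The FKG inequality and [11, Corollary 1.3] give $0\le\operatorname{Cov}(\sigma_i,\sigma_j)\le\mathbb E_{a=0}[\sigma_i\sigma_j]$, so we may take $\kappa(J)=\max_i\sum_j\mathbb E_{a=0}[\sigma_i\sigma_j]$. For the nearest-neighbor model on an integer lattice, this is bounded uniformly in the volume at each temperature above the critical one [1].

Theorems 1 and 2 then apply to every linear performance, with $L=\exp\big(2\max_i(|a_i|+\sum_j|J_{ij}|)\big)$.

*Quadratic performance.* Let $f$ be uniform on the cube and $S=\frac12\sigma^\top J\sigma$. Suppose that $\beta<\infty$ and that $\beta J$ falls under one of the two cases above. Both formulas for $\kappa(\theta J)$ are nondecreasing in $\theta$, the second by Griffiths' inequality. The soft case of Theorem 1 therefore holds at every threshold, with $\kappa=\kappa(\beta J)$ and $L=\exp(2\beta\max_i\sum_j|J_{ij}|)$.

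### 5.2 Limitations

*A bounded range of tilts does not suffice for hard thresholds.* Let $f$ be uniform and $S=(\sum_i\sigma_i)^2/(2k)$. Then (A1) holds with $\kappa=2$ for $\theta\le\frac12$. However, $\{S\ge\frac12\}$ consists of two equal parts at Hamming distance at least $r=\lceil\sqrt k\rceil$. A proposal flips $r$ or more coordinates with probability at most $1/r!$, so the mutation kernel has gap at most $1/r!$.

*The bound must depend on $L$.* Take independent components with weights $(k-1,1,\dots,1)$ and capacity $k-1$. Give the first component odds $L=2^{k-1}$ and the others odds one. The state $e_1$ has conditional probability $\frac12$, and either kernel leaves it with probability at most $1/L$. The gap is thus at most $2/L$.

*Lower tails can be intractable.* We use a standard hidden-set construction. Let $k=20r$, let $f$ be uniform, and let $H$ be a uniformly random set of $k/2$ components. The functions
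$$S_0(x)=\min\{|x|,r+1\},\qquad S_H(x)=\min\{|x|,r+1,r+|x\setminus H|\}$$
are matroid rank functions, hence M♮-concave. The set $\{S_0\le r\}$ has at most $2^{0.29k}$ points, whereas $\{S_H\le r\}$ has at least $2^{k/2}$. A fixed query distinguishes the functions with probability at most $2^{-r}$. Approximating lower tails from evaluations of $S$ therefore requires exponentially many queries.

## 6 Discussion

We have reduced the mixing of the chains used in splitting to a covariance bound for unconditioned, exponentially tilted laws, together with a bound on probability ratios. For independent components with polynomially bounded odds, this identifies exactly the performance functions for which the exchange walk mixes rapidly on all super-level sets under all linear perturbations.

The exponents are large and have not been optimized, so they should not be used to tune the algorithm. For the ordinary knapsack problem, the mixing bound of [23] is much smaller than ours, and dynamic programming [13] counts faster still. It remains open to find the correct exponent for M♮-concave functions. It would also be useful to replace the arbitrary linear tilts in (A1) by conditioning on subsets of the components.

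## Appendix A: Technical arguments

Except in the proof of Lemma 1, we recode the cube as $\{-1,1\}^k$. The family of tilts and the Hamming distance are unchanged, and (A1) becomes $\operatorname{Cov}_{f_{y,\theta}}(X)\preceq\kappa I$.

### Proof of Theorem 1

Let $T=8\ln K$. Let $\nu_1$ be $e^{-T/2}$ times the normal law with mean zero and variance $T$, and put $\nu=\nu_1^{\otimes k}$. For real $a$,
$$\int e^{at}\,\nu_1(dt)=K^{4(a^2-1)}.\tag{6}$$
Define
$$\Lambda(y,\theta)=\ln\sum_{x\in\mathscr X}f(x)e^{y\cdot x+\theta\cdot(S(x)-\gamma)},\qquad W(y)=\inf_{\theta\in\Theta}e^{\Lambda(y,\theta)},$$
$$U(y)=\sum_{x\in\Omega}h(x)e^{y\cdot x},\qquad\pi_y(x)=\frac{h(x)e^{y\cdot x}}{U(y)}.$$
By (1), $0<U\le W$, which is Chernoff's bound. The proof has three steps.

1. Lemma 2 bounds $\operatorname{Var}_\pi(g)$ by an average of $\operatorname{Var}_{\pi_y}(g)$ weighted by $W$.
2. Lemmas 3–5 bound $W$ by a sum of product functions indexed by $\Omega$.
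3. The resulting Gaussian integrals are evaluated coordinate by coordinate.

**Lemma 2.** *Under (A1),*
$$U(0)\operatorname{Var}_\pi(g)\le kK^{(4d+16)\kappa}\int\operatorname{Var}_{\pi_y}(g)\,W(y)\,\nu(dy).$$

*Proof.* We first smooth the infimum. On the interior of $\Theta$, let
$$b(\theta)=\sum_{j=1}^d\Big(\theta_j+\frac1{\theta_j}+\frac1{\beta-\theta_j}\Big),$$
omitting the last term when $\beta=\infty$. For $0<\alpha\le1$, set
$$\Psi(y)=\min_\theta\{\Lambda(y,\theta)+\alpha b(\theta)\}.$$
The function $\Lambda(y,\cdot)$ is convex and bounded below by $\ln U(y)$. The function $b$ is positive, has positive definite Hessian, and diverges at the boundary and at infinity. Hence $e^\Psi\ge W$, and the minimizer $\theta(y)$ exists and is unique. It is smooth by the implicit function theorem.

Differentiating, with all moments taken under $f_{y,\theta(y)}$, gives
$$\nabla\Psi=\mathbb E[X],\qquad\nabla^2\Psi=\operatorname{Cov}(X)-D,$$
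where
$$D=\operatorname{Cov}(X,S)\big(\operatorname{Cov}(S)+\alpha\nabla^2b\big)^{-1}\operatorname{Cov}(S,X).$$
Thus $\nabla^2\Psi$ is a Schur complement of a positive semidefinite matrix, and
$$0\preceq D\preceq\operatorname{Cov}(X)\preceq\kappa I.$$
The matrix $D$ has rank at most $d$. On the cube we also have $\operatorname{tr}\operatorname{Cov}(X)+\|\mathbb E[X]\|^2=k$. Therefore
$$0\preceq\nabla^2\Psi\preceq\kappa I,\qquad\Delta\Psi+\|\nabla\Psi\|^2=k-\operatorname{tr}D,\qquad0\le\operatorname{tr}D\le d\kappa.\tag{7}$$

Let $B$ be a standard Brownian motion in $\mathbb R^k$, and solve
$$dY_t=\nabla\Psi(Y_t)\,dt+dB_t,\qquad Y_0=0.$$
The drift is bounded and $\kappa$-Lipschitz. By Girsanov's theorem, Itô's formula and (7), the law of $(Y_t)_{t\le T}$ has density
$$\exp\Big(\Psi(B_T)-\Psi(0)-\frac{kT}2+\frac12\int_0^T\operatorname{tr}D(B_t)\,dt\Big)$$
with respect to Wiener measure. Since $e^{d\kappa T/2}=K^{4d\kappa}$, every measurable $G\ge0$ satisfies
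$$\int Ge^\Psi\,d\nu\le e^{\Psi(0)}\,\mathbb E[G(Y_T)]\le K^{4d\kappa}\int Ge^\Psi\,d\nu.\tag{8}$$

Let $Q_t$ be the semigroup of $Y$, and let $F$ be smooth and bounded, with bounded derivatives. Two solutions driven by the same Brownian motion separate by a factor of at most $e^{\kappa t}$, so $\|\nabla Q_tF\|^2\le e^{2\kappa t}Q_t\|\nabla F\|^2$. This gives the local Poincaré inequality [5, Section 4.7]:
$$\operatorname{Var}(F(Y_T))=\int_0^T\mathbb E\|\nabla Q_{T-t}F(Y_t)\|^2\,dt\le\frac{K^{16\kappa}}2\,\mathbb E\|\nabla F(Y_T)\|^2.\tag{9}$$

Combine $U\le e^\Psi$, the first inequality in (8), then (9), and then the second inequality in (8). We obtain
$$\inf_{c\in\mathbb R}\int(F-c)^2\,U\,d\nu\le\frac{K^{(4d+16)\kappa}}2\int\|\nabla F\|^2e^\Psi\,d\nu.\tag{10}$$
As $\alpha\downarrow0$, $e^\Psi$ decreases pointwise to $W$. It is dominated by the $\nu$-integrable function $e^{\Lambda(\cdot,\theta_0)+b(\theta_0)}$, for any fixed interior $\theta_0$. Hence (10) holds with $W$ in place of $e^\Psi$.

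Now take $F(y)=\mathbb E_{\pi_y}[g]$. Since $\partial_iF=\operatorname{Cov}_{\pi_y}(g,X_i)$, we have $\|\nabla F\|^2\le k\operatorname{Var}_{\pi_y}(g)$. By (6), $\pi(x)e^{y\cdot x}\nu(dy)$ is a joint probability law with first marginal $\pi$. Its second marginal is $U\,d\nu/U(0)$, and its conditional law given $y$ is $\pi_y$. The law of total variance gives
$$U(0)\operatorname{Var}_\pi(g)=\inf_c\int(F-c)^2\,U\,d\nu+\int\operatorname{Var}_{\pi_y}(g)\,U\,d\nu.$$
Apply (10) to the first term and $U\le W$ to the second. The lemma follows because $1\le\frac k2K^{(4d+16)\kappa}$. □

The next two lemmas concern the hard case. They derive from (A1) the kind of rounding on low-dimensional faces that is familiar from budgeted matroid optimization [19].

**Lemma 3.** *Assume (A1) with $\beta=\infty$. For $c\in\mathbb R^k$ and $\theta\ge0$, let $\mathcal F$ be the set of maximizers of $c\cdot v+\theta\cdot S(v)$ on $\mathscr X$. Every edge $[x,z]$ of the convex hull of $\mathcal F$ has $\rho(x,z)\le\kappa$.*

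*Proof.* Choose a linear functional $c'$ that exposes the edge. The segment contains no cube vertices other than $x$ and $z$. For large $M$, these are therefore the only maximizers of $(Mc+c')\cdot v+M\theta\cdot S(v)$ on $\mathscr X$.

Choose $y_0$ with $f(x)e^{y_0\cdot x}=f(z)e^{y_0\cdot z}$. As $t\to\infty$, the law $f_{y_0+t(Mc+c'),\,tM\theta}$ tends to the uniform law on $\{x,z\}$. The covariance of the limit has norm $\|x-z\|^2/4=\rho(x,z)$, which is at most $\kappa$ by (A1). □

**Lemma 4.** *Assume (A1) and (A3) with $\beta=\infty$. If $q$ is a distribution on $\mathscr X$ with $\mathbb E_q[S]\ge\gamma$, and $u\in\{-1,1\}^k$, then some $x\in\Omega$ satisfies*
$$\rho(x,u)\le\mathbb E_q[\rho(X,u)]+d\kappa.$$

*Proof.* Call $c$ *generic* if, for every $\theta\ge0$, the set $\mathcal F$ of Lemma 3 has affine dimension at most $d$. Generic vectors are dense. Indeed, suppose that $v_0,\dots,v_{d+1}\in\mathcal F$ are affinely independent. Then $(c\cdot(v_i-v_0))_{i=1}^{d+1}$ lies in the span of the $d$ vectors $(S_j(v_i)-S_j(v_0))_{i=1}^{d+1}$. By affine independence, this confines $c$ to a proper subspace determined by the tuple, and there are finitely many tuples.

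Take a generic $c$, and let $q^*$ maximize $\mathbb E[c\cdot X]$ over distributions on $\mathscr X$ with $\mathbb E[S]\ge\gamma$. By linear programming duality, $q^*$ is supported on $\mathcal F$ for some $\theta\ge0$.

The edges at a vertex of a polytope span its affine hull, and here at most $d$ edges are needed. By Lemma 3, $\mathcal F$ thus lies in a subcube with at most $d\kappa$ free coordinates. By (A3), this subcube contains a point $x\in\Omega$. Since $\rho(v,u)=(k-u\cdot v)/2$, the optimality of $q^*$ gives
$$\rho(x,u)\le\mathbb E_{q^*}[\rho(X,u)]+d\kappa\le\mathbb E_q[\rho(X,u)]+\|c-u\|_1+d\kappa.$$
Let $c\to u$ through generic vectors, and use the finiteness of $\Omega$. □

**Lemma 5.** *Assume (A1)–(A3), and put $A=\sqrt k\,LK^2=K^{5/2}/3$. For every $y$,*
$$W(y)\le e\,(LK^4)^{d\kappa}\sum_{x\in\Omega}h(x)\prod_{i=1}^k\big(e^{y_ix_i}+A+K^{-4}e^{-y_ix_i}\big).$$

*Proof.* Let $H$ denote entropy. The Gibbs variational principle and Sion's minimax theorem give
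$$\ln W(y)=\max_q\inf_{\theta\in\Theta}\Big\{H(q)+\mathbb E_q\big[\ln f(X)+y\cdot X+\theta\cdot(S(X)-\gamma)\big]\Big\},\tag{11}$$
where $q$ ranges over the compact simplex of distributions on $\mathscr X$. Fix a maximizer $q$ and put $m=\mathbb E_q[X]$. Write $m_i=(1-s_i)u_i$ with $u_i\in\{-1,1\}$ and $s_i\in[0,1]$, and put $s=\sum_is_i$. Then $\mathbb E_q[\rho(X,u)]=s/2$. Gibbs' inequality, applied with the reference law $v\mapsto(1+1/k)^{-k}k^{-\rho(v,u)}$, gives
$$H(q)\le1+\tfrac s2\ln k.\tag{12}$$

We claim that some $x\in\Omega$ satisfies both
$$\rho(x,u)\le s/2+d\kappa\tag{13}$$
and
$$\ln W(y)\le H(q)+y\cdot m+\ln h(x)+\mathbb E_q[\rho(X,x)]\ln L.\tag{14}$$
In the hard case, finiteness of (11) forces $\mathbb E_q[S]\ge\gamma$. Take $x$ from Lemma 4, set $\theta=0$ in (11), and use (A2) and $h(x)=f(x)$. In the soft case, take a point $x\in\mathscr X=\Omega$ nearest to $u$, so that $\rho(x,u)\le s/2$. In (11), use the $\theta$ that attains the infimum (1) at $x$, and apply (A2) to $f_{0,\theta}$. This proves the claim.

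By (13), $\mathbb E_q[\rho(X,x)]\le s+d\kappa$. Insert this and (12) into (14), exponentiate, and multiply the right side by $K^{4(s/2+d\kappa-\rho(x,u))}\ge1$. The result is
$$W(y)\le e\,(LK^4)^{d\kappa}\,h(x)\,K^{-4\rho(x,u)}\prod_{i=1}^kA^{s_i}e^{(1-s_i)y_iu_i}.$$
The $i$th factor of the product is at most $A+e^{y_iu_i}$. Attach one factor $K^{-4}$ to each coordinate with $u_i=-x_i$. Whether $u_i=x_i$ or $u_i=-x_i$, the $i$th factor is then at most $e^{y_ix_i}+A+K^{-4}e^{-y_ix_i}$. Adding the terms for the other points of $\Omega$ completes the proof. □

We can now prove (3). For $x,z\in\Omega$, (A2) gives $h(z)\le L^{\rho(x,z)}h(x)$. Since $\min\{1,r\}\le r^{1/8}$ for $r>0$,
$$\pi_y(z)\le\Big(\frac{h(z)e^{y\cdot z}}{h(x)e^{y\cdot x}}\Big)^{1/8}\le\prod_{i:\,z_i\ne x_i}L^{1/8}e^{-y_ix_i/4}.\tag{15}$$
Substitute Lemma 5 into Lemma 2. In the term indexed by $x$, use
$$\operatorname{Var}_{\pi_y}(g)\le\sum_{z\in\Omega}\pi_y(z)(g(z)-g(x))^2$$
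and then (15). For each pair $(x,z)$ the integral factorizes, and we evaluate it by (6).

A coordinate with $z_i=x_i$ contributes
$$1+AK^{-4}+K^{-4}\le1+1/K.$$
A coordinate with $z_i\ne x_i$ contributes
$$L^{1/8}\big(K^{-7/4}+AK^{-15/4}+K^{-4}K^{9/4}\big)=L^{1/8}\big(2K^{-7/4}+\tfrac13K^{-5/4}\big)\le1/K,$$
because $K^{-1/2}\le\frac13$ and $L^{1/8}\le K^{1/4}$. As $(1+1/K)^k\le e^{1/9}$, division by $U(0)$ gives
$$\operatorname{Var}_\pi(g)\le e^{10/9}k\,L^{d\kappa}K^{(8d+16)\kappa}\sum_{x,z\in\Omega}\pi(x)K^{-\rho(x,z)}(g(x)-g(z))^2.$$
Since $e^{10/9}k\le K/2$, $L\le K$ and $\kappa\ge1$, the prefactor is at most $\Gamma/2$. This is (3).

Finally, if $x,z\in\Omega$ are at distance $j\ge1$, the mutation kernel satisfies
$$P(x,z)\ge\tfrac12\Big(\frac k{k+1}\Big)^k(kL)^{-j}\ge\frac{(kL)^{-j}}{2e}\ge K^{-j}.$$
Its gap is therefore at least $1/\Gamma$. □

### Proof of Corollary 1

For each ordered pair $(x,z)$ at distance $j$, choose a simple path of the stated kind. It has fewer than $2^j$ steps, so
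$$(g(x)-g(z))^2\le2^j\sum_{\text{steps }(v,w)}(g(v)-g(w))^2.$$
For every such step, $\pi(x)\le L^j\pi(v)$. A given $v$ lies in the subcubes spanned by at most $\binom kj2^j\le(2k)^j$ ordered pairs at distance $j$. The sum in (3) is therefore at most
$$\frac1p\sum_{j\ge1}\Big(\frac{4kL}K\Big)^j\sum_{v,w}\pi(v)P(v,w)(g(v)-g(w))^2.$$
The geometric series is at most $\sum_{j\ge1}(4/9)^j<1$. □

### Proof of Theorem 2

We first bound the effect of ties on the level entrance probabilities.

**Lemma 6.** *Under the assumptions of Theorem 2, if $\gamma<\max S$, then*
$$\mathbb P_f(S\ge\gamma)\le K^\kappa\,\mathbb P_f(S>\gamma).$$

*Proof.* Let $S(x)=\gamma$, and put
$$a=\max_{v\in\mathscr X\setminus\{x\}}\frac{S(v)-S(x)}{\rho(v,x)}>0.$$
The maximizers of $S(v)-a\rho(v,x)$ comprise $x$ and at least one other point. All of them except $x$ have $S>\gamma$. Since $\rho(\cdot,x)$ is affine, Lemma 3 applies to an edge at $x$ of their convex hull. It gives a point $z$ with $S(z)>\gamma$ and $\rho(x,z)\le\kappa$.

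Assign each $x$ with $S(x)=\gamma$ to such a $z$. By (A2), the mass of $z$ together with the mass assigned to it is at most
$$f(z)\sum_{0\le j\le\kappa}(kL)^j\le K^\kappa f(z).$$
Summing over $z$ proves the lemma. □

By (A2), $1=\sum_zf(z)\le(1+L)^kf(x)$ for every $x\in\mathscr X$. Thus every state in the support of $f_t$ has probability at least $(1+L)^{-k}$. Since $\mathscr X$ is finite, each strict level set has the form $\{S\ge\gamma\}$, and Theorem 1 gives a gap of at least $K^{-26\kappa}$ on it.

By (2), each new particle has, given the entire past, a law within $\delta/(2nN)$ of $f_t$ in total variation. Successive couplings show that, except with probability $\delta/2$, the run agrees with an ideal run in which each $\mathcal X_t$ is conditionally an independent sample from $f_t$.

Consider the ideal run, and put $\eta=\varepsilon/(6nK^\kappa)$. The Dvoretzky–Kiefer–Wolfowitz inequality [22] states that an empirical distribution function of $N$ independent observations has uniform error above $\eta$ with probability at most $2e^{-2N\eta^2}$. Here this is at most $\delta/(2n)$. Except with probability $\delta/2$, therefore, all sample proportions of events $\{S>v\}$ and $\{S\ge v\}$, at all stages, are within $\eta$ of their $f_t$-probabilities. We work on this event.

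Put $r_t=\mathbb P_{f_t}(S>\gamma_t)$. As $\gamma_t$ is a sample median and $\eta\le\frac16$,
$$r_t\le\tfrac23,\qquad\mathbb P_{f_t}(S\ge\gamma_t)\ge\tfrac13.$$
If $\gamma_t<\max S$, Lemma 6 gives $r_t\ge1/(3K^\kappa)$, and so
$$|\widehat R_t/r_t-1|\le\varepsilon/(2n).$$
In particular, $\mathcal Y_t$ is empty exactly when $\gamma_t=\max S$. This happens by stage $n$, since otherwise
$$0<\mathbb P_f(S>\gamma_n)\le(2/3)^n<(1+L)^{-k},$$
which is impossible.

Let $\gamma_{t-1}<v\le\gamma_t$. The contributions of the stages after $t$ telescope, because the last $\widehat R$ is zero. Hence
$$\widehat Z(\mathbb 1\{S\ge v\})=\Big(\prod_{j=1}^{t-1}\widehat R_j\Big)\frac{|\{X\in\mathcal X_t:S(X)\ge v\}|}N,$$
whereas
$$\mathbb P_f(S\ge v)=\Big(\prod_{j=1}^{t-1}r_j\Big)\mathbb P_{f_t}(S\ge v).$$
The last factor is at least $\frac13$. Each of the at most $n$ estimated factors thus has relative error at most $\varepsilon/(2n)$, and their product has relative error at most $\varepsilon$. For $v>\max S$, both quantities vanish.

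On the finite range of $S$, a nonnegative nondecreasing function is a nonnegative linear combination of the indicators $\mathbb 1\{s\ge v\}$. Linearity of $\widehat Z$ completes the proof. □

### Proof of Lemma 1

We return to $\{0,1\}$ coordinates. A function $\omega$ on nonnegative integer vectors of fixed sum is *M-concave* if, for $a,b$ in its domain and $a_i>b_i$, some $j$ with $a_j<b_j$ satisfies
$$\omega(a-e_i+e_j)+\omega(b+e_i-e_j)\ge\omega(a)+\omega(b).$$
We use two known facts. First, for an integer $M\ge k$, the function $V$ is M♮-concave exactly when $(x,M-|x|)\mapsto V(x)$ is M-concave [24, Chapter 6]. Second, for M-concave $\omega$, the polynomial $\sum_ae^{\omega(a)}w^a/a!$ is log-concave on the positive orthant [8, Theorems 2.30 and 3.14].

It follows that
$$\sum_{x\in\mathscr X}e^{V(x)}w^x\frac{t^{M-|x|}}{(M-|x|)!}$$
is log-concave for positive $(w,t)$. Set $t=M$, multiply by $M!/M^M$, and let $M\to\infty$. The limit $G(w)=\sum_xe^{V(x)}w^x$ is log-concave. The Hessian of $\ln G$ at $w=\mathbf 1$ equals $\operatorname{Cov}(X)-\operatorname{diag}(\mathbb E[X])$, so
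$$\operatorname{Cov}(X)\preceq\operatorname{diag}(\mathbb E[X]).$$
The exchange axiom is unchanged when all vectors are subtracted from a fixed vector, as one sees by interchanging $a$ and $b$. Hence $x\mapsto V(\mathbf 1-x)$ is also M♮-concave, which gives
$$\operatorname{Cov}(X)\preceq\operatorname{diag}(\mathbf 1-\mathbb E[X]).$$
Averaging the two bounds proves the lemma. □
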